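# On the Hardness of Computing the Meet of Join-Endomorphisms, and the Role of Modularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $L$ be a lattice with $n$ elements, given by its Hasse diagram and unit-cost operations. We study the cost of finding the greatest join-endomorphism of $L$ below two given ones. (1) We reduce the satisfiability of any circuit of size $s$ with at most $\log_2 s$ inputs, in time $O(s\log s)$, to checking one such meet in a lattice of bounded width. An $O(n^{2-\varepsilon})$ algorithm would therefore beat exhaustive search for general Boolean circuits by an exponential factor. At logarithmic width this holds even if $L$ may be preprocessed in polynomial time. Checking a meet is also P-complete. (2) We prove, unconditionally, that the algorithm GMeetMonoLazy of Quintero, Pinzón, Ramírez and Valencia takes $\Theta(n^4)$ operations in the worst case, and we give tight bounds for their algorithm GMeetMono. (3) We show that after $O(n^2)$ preprocessing, a meet takes time $O(n^{3/2}\ell^{1/2})$ in a lattice of height $\ell$, so the exponent $2$ in (1) cannot be raised. (4) For modular lattices we obtain $O(n^{7/4})$ after the same preprocessing, and $O(n)$ without preprocessing when the width is bounded.

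## 1. Introduction

A lattice equipped with join-preserving maps is a common model of agents and their information. The lattice orders pieces of information, and each map describes the view of one agent. The maps themselves form a lattice $\mathcal E(L)$. Its joins are computed pointwise, but its meets are not. Quintero, Pinzón, Ramírez and Valencia [14] showed that, on a powerset lattice of events, the meet of two knowledge operators is the distributed knowledge of the two agents.

They also studied the cost of this operation. It takes $O(n)$ lattice operations when $L$ is distributive [14], and $O(n^3)$ in general [15]. For the general case they proposed two further algorithms, which ran in nearly quadratic time on random inputs, and they left the worst case of both open. This raises two questions. Can the linear bound be extended to all lattices? If not, how far beyond distributivity do fast algorithms exist?

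### 1.1. The Meet and Exhaustive Search

Consider a circuit of size $s$ with $\log_2 s$ inputs. Trying all inputs decides its satisfiability in time $O(s^2)$. This is the generic problem of its kind. It captures every problem that can be solved by guessing $\log_2 s$ bits and verifying the guess in quasi-linear time on a Turing machine [4].

We shall encode this problem as a single meet in a lattice with $O(s\log s)$ elements, whose width is bounded by an absolute constant. Thus a truly subquadratic algorithm for meets would speed up all these searches at once, and with them the satisfiability of arbitrary circuits.

The generality of the circuits matters. Quadratic lower bounds have usually rested on hypotheses about CNF formulas of bounded clause width, and subexponential algorithms for those formulas have recently been announced (see [7, Appendix A.2]). We use no such hypothesis. As far as we know, no exponential improvement over exhaustive search is available for circuits of arbitrary polynomial size.

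### 1.2. Modular Lattices

The hard instances work by making a long chain slide a long way along another chain. We shall show that modularity prevents this. In a modular lattice, a few passes over the Hasse diagram locate every value of the meet to within $O(\sqrt n)$ ranks, and to within $O(1)$ ranks if the width is bounded. We then give an algorithm whose cost depends on the remaining distance.

### 1.3. Main Results and Organization

Write $m$, $\ell$ and $w$ for the number of covering pairs, the height and the width of $L$. Our results are the following.

1. Satisfiability of circuits of size $s$ with at most $\log_2 s$ inputs reduces, in time $O(s\log s)$, to checking a meet at bounded width (Theorem 4.2). This is the main theorem.
2. An $O(n^{2-\varepsilon})$ algorithm for meets at bounded width would decide satisfiability of circuits with $\nu$ inputs and size $s\le 2^\nu$ in time $(2^\nu s)^{1-\varepsilon/2}\nu^{O(1)}$. At logarithmic width, an exponential saving follows even if polynomial preprocessing of $L$ is allowed (Corollary 4.3). Checking a meet is P-complete at bounded width (Corollary 4.4).
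3. In the worst case, GMeetMonoLazy takes $\Theta(n^4)$ operations. GMeetMono takes $\Theta(n^3)$ operations apart from its search for conflicts, and $\Theta(n^4)$ if that search restarts from the bottom each time (Theorem 5.2). These bounds are unconditional.
4. After $O(n^2)$ preprocessing, a meet takes time $O(n^{3/2}\ell^{1/2})$ in any lattice and $O(n^{7/4})$ in a modular lattice. Without preprocessing, it takes time $O(m\min\{w,\sqrt n\})$ in a modular lattice (Corollary 6.3 and Theorem 6.6).

Section 3 builds the lattices used in the lower bounds of Sections 4 and 5. Section 6 contains the algorithms and can be read independently. Related work is discussed in Section 7.

## 2. Notation and Elementary Facts

All lattices are finite. We write $\sqsubseteq,\sqcup,\sqcap,\bot,\top$ for the order, operations and bounds, and $a\prec b$ when $b$ covers $a$. The *width* is the largest size of an antichain. The *height* is the largest length of a chain. The *ordinal sum* $K\oplus K'$ of two posets places all of $K$ below all of $K'$. Maps are ordered pointwise, and tuples coordinatewise.

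**Definition 2.1.** A map $h:L\to L$ is a *join-endomorphism* if $h(\bot)=\bot$ and $h(a\sqcup b)=h(a)\sqcup h(b)$ for all $a,b$. It is *subadditive* if $h(a\sqcup b)\sqsubseteq h(a)\sqcup h(b)$ for all $a,b$. We write $f\sqcap_{\mathcal E}g$ for the meet in the lattice $\mathcal E(L)$ of join-endomorphisms, and $f\sqcap_{\mathcal F}g$ for the pointwise meet.

We shall use the following standard facts (see [5] for background).

**Proposition 2.2.** Let $L$ be a lattice.

- **P.1** A map that fixes $\bot$ is in $\mathcal E(L)$ iff it is monotone and subadditive.
- **P.2** Each $h\in\mathcal E(L)$ has an *adjoint* $h^\sharp(y)=\bigsqcup\{x\mid h(x)\sqsubseteq y\}$, and $h(x)\sqsubseteq y$ iff $x\sqsubseteq h^\sharp(y)$. The map $h\mapsto h^\sharp$ is an order isomorphism from $\mathcal E(L)$ to $\mathcal E(L^{op})$.
- **P.3** If $h,k$ are monotone, and $h(k(y))\sqsubseteq y$ and $x\sqsubseteq k(h(x))$ for all $x,y$, then $h\in\mathcal E(L)$.
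- **P.4** A modular lattice is graded, and its rank satisfies $\operatorname{rk}(a\sqcup b)+\operatorname{rk}(a\sqcap b)=\operatorname{rk}a+\operatorname{rk}b$.
- **P.5** We have $n-1\le m\le nw$ and $m=O(n^{3/2})$.

For the last bound, note that two distinct elements have at most one common lower cover. So $\sum_x\binom{d(x)}2\le\binom n2$, where $d(x)$ is the number of upper covers of $x$.

**Problem 2.3.** Given a lattice $L$ with $n\ge2$ elements and $f,g\in\mathcal E(L)$, *compute* $f\sqcap_{\mathcal E}g$. Given also $e\in\mathcal E(L)$, *check* whether $e=f\sqcap_{\mathcal E}g$.

Checking is the lattice form of the distributed knowledge problem of [14]. It reduces to computing in $O(n)$ further steps.

**Model.** Time is measured on a word RAM. Maps are arrays. A lattice is given by its Hasse diagram together with constant-time access to $\sqcup$ and $\sqcap$. This includes algorithms that look up entries of the operation tables. *Preprocessing* is work that depends only on $L$.

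## 3. From Constraints on Chains to Join-Endomorphisms

In this section we show that one meet can solve a whole system of constraints between two chains.

**Definition 3.1.** A *chain system* consists of nonempty finite chains $X,Y$ and $\kappa\ge1$ *constraints* $(S_c,R_c)$, $1\le c\le\kappa$, of arities $d_c\le3$, such that:

1. $S_c\subseteq X^{d_c}$ is a chain;
2. $R_c\subseteq Y^{d_c}$ is closed under coordinatewise maximum, and is given as a disjoint union of at most eight chains;
3. the graph on $X$ that links elements occurring together in a tuple of some $S_c$ is connected.

A map $\varphi:X\to Y$ *satisfies* constraint $c$ if, applied coordinatewise, it sends $S_c$ into $R_c$. A *solution* is a monotone map that satisfies all constraints.

All chains are listed in increasing order. Observe that $|S_c|=O(|X|)$ and $|R_c|=O(|Y|)$.

### 3.1. The Construction

Fix a chain system. Let $P$ be the poset with a bottom, a top, atoms $\mathsf t_c$ and $\mathsf v_{c,i}$, and coatoms $\mathsf u_{c,i}$ and $\mathsf o$, for $1\le c\le\kappa$ and $1\le i\le d_c$. The only comparabilities between atoms and coatoms are
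$$\mathsf t_c\sqsubset \mathsf u_{c,i},\qquad \mathsf v_{c,i}\sqsubset \mathsf u_{c,i},\qquad \mathsf v_{c,i}\sqsubset \mathsf o .$$
Two distinct atoms lie below at most one common coatom, so $P$ is a lattice.

Let $\Lambda=\{\alpha,\beta,\omega\}$, where $\alpha$ and $\beta$ are incomparable and lie below $\omega$. To each $p\in P$ we attach two lattices, called *fibres*.

| $p$ | $A_p$ | $B_p$ |
|---|---|---|
| bottom or top | $\{0\}$ | $\{0\}$ |
| $\mathsf t_c$ | $\{0\}\oplus S_c$ | $\{0\}\oplus R_c\oplus\Lambda$ |
| $\mathsf u_{c,i}$, $\mathsf v_{c,i}$, $\mathsf o$ | $\{0\}\oplus X$ | $\{0\}\oplus Y\oplus\Lambda$ |

Every $A_p$ is a chain. For $p\sqsubseteq p'$ we define *transition maps* $A_p\to A_{p'}$ and $B_p\to B_{p'}$, both written $a\mapsto a|_{p'}$:

- Maps out of the bottom fibre or into the top fibre are constantly $0$.
- The map from $\mathsf t_c$ to $\mathsf u_{c,i}$ sends a tuple to its $i$-th coordinate and fixes $0,\alpha,\beta,\omega$.
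- All other maps are identities.

These maps preserve $0$ and joins, and they compose. Hence the operation
$$(p,a)\sqcup(p',a')=\bigl(p\sqcup p',\ a|_{p\sqcup p'}\sqcup a'|_{p\sqcup p'}\bigr)$$
on $\Sigma A=\{(p,a)\mid p\in P,\ a\in A_p\}$ is associative, commutative and idempotent, with neutral element $(\bot,0)$. So $\Sigma A$ is a lattice. Its order is
$$(p,a)\sqsubseteq(p',a')\iff p\sqsubseteq p'\ \text{ and }\ a|_{p'}\sqsubseteq a'.$$
Define $\Sigma B$ in the same way. The *lattice of the system* is
$$L=\Sigma B\oplus\Sigma A .$$

A *family* $\eta$ consists of monotone maps $\eta_p:A_p\to B_p$ with $\eta_p(0)=0$. It induces a map $[\eta]:L\to L$, which sends all of $\Sigma B$ to $\bot$ and sends $(p,a)\in\Sigma A$ to $(p,\eta_p(a))\in\Sigma B$.

**Lemma 3.2.** Let $\eta$ be a family.

1. If $\eta_p(a)|_{p'}\sqsubseteq\eta_{p'}(a|_{p'})$ for all $p\sqsubseteq p'$ and $a\in A_p$, then $[\eta]$ is monotone.
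2. If the reverse inequalities hold, then $[\eta]$ is subadditive.
3. Equality holds throughout iff $[\eta]\in\mathcal E(L)$.

*Proof.* The map $[\eta]$ is $\bot$ on $\Sigma B$, and $\Sigma B$ lies below $\Sigma A$. So only arguments in $\Sigma A$ need attention.

(1) If $(p,a)\sqsubseteq(p',a')$, then $\eta_p(a)|_{p'}\sqsubseteq\eta_{p'}(a|_{p'})\sqsubseteq\eta_{p'}(a')$.

(2) Let $p''=p\sqcup p'$. Since $A_{p''}$ is a chain, $\eta_{p''}$ preserves joins. Therefore
$$\eta_{p''}(a|_{p''}\sqcup a'|_{p''})=\eta_{p''}(a|_{p''})\sqcup\eta_{p''}(a'|_{p''})\sqsubseteq\eta_p(a)|_{p''}\sqcup\eta_{p'}(a')|_{p''}.$$

(3) One direction follows from (1), (2) and P.1. For the other, apply $[\eta]$ to the identity $(p,a)\sqcup(p',0)=(p',a|_{p'})$. ∎

### 3.2. Solutions and Meets

Let $e$, $f$ and $g$ be induced by the families that send every nonzero element to $0$, to $\alpha$ and to $\beta$, respectively. Transition maps send nonzero elements to nonzero elements, except for those into the trivial top fibre. So Lemma 3.2(3) gives $e,f,g\in\mathcal E(L)$.

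**Theorem 3.3.** The system has a solution iff $f\sqcap_{\mathcal E}g\ne e$.

*Proof.* Let $\varphi$ be a solution. Define a family $\eta$ by applying $\varphi$ on every copy of $X$, and coordinatewise on every $S_c$. By Lemma 3.2(3), $[\eta]\in\mathcal E(L)$. It lies below $f$ and $g$, but not below $e$. Hence $f\sqcap_{\mathcal E}g\ne e$.

Conversely, let $h=f\sqcap_{\mathcal E}g$. Since $e\sqsubseteq f,g$, we have $e\sqsubseteq h\sqsubseteq f,g$. So $h$ is $\bot$ on $\Sigma B$, and $h(p,0)=(p,0)$ for $(p,0)\in\Sigma A$. For $a\neq0$, the value $h(p,a)$ lies above $(p,0)$ and below both $(p,\alpha)$ and $(p,\beta)$. Thus $h=[\eta]$ for a family $\eta$ that takes no value in $\Lambda$.

By Lemma 3.2(3), the maps $\eta_{\mathsf o}$, $\eta_{\mathsf v_{c,i}}$ and $\eta_{\mathsf u_{c,i}}$ all coincide. Let $\varphi:X\to\{0\}\oplus Y$ be their common restriction to $X$. The same lemma gives
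$$\varphi(x_i)=\eta_{\mathsf t_c}(\bar x)|_{\mathsf u_{c,i}}\qquad\text{for all }\bar x=(x_1,\dots,x_{d_c})\in S_c .$$
So either $\eta_{\mathsf t_c}(\bar x)=0$ and $\varphi$ is $0$ on every entry of $\bar x$, or $\varphi(\bar x)=\eta_{\mathsf t_c}(\bar x)\in R_c$. By connectivity, $\varphi$ is $0$ everywhere or nowhere. In the first case $h=e$. In the second, $\varphi$ is a solution. ∎

**Lemma 3.4.** The lattice $L$ has $n=O(\kappa(|X|+|Y|))$ elements and width $O(\kappa)$. In time $O(\kappa^2n)$ one can build $e,f,g$, the Hasse diagram, and a structure that evaluates $\sqcup$ and $\sqcap$ in time $O(\kappa)$.

*Proof.* There are $O(\kappa)$ fibres. Each has size $O(|X|+|Y|)$ and splits into $O(1)$ chains. This bounds the size and partitions $L$ into $O(\kappa)$ chains. Comparisons, and values of $e,f,g$, take constant time from the definitions.

For each element $a$ and each chain, record the least element of that chain above $a$, if there is one. For each pair of chains this takes one merging scan, so the total time is $O(\kappa n)$. These records give the least common upper bound of $a$ and $b$ within each chain, and the least of these $O(\kappa)$ candidates is $a\sqcup b$. Meets are dual. The upper covers of $a$ are the minimal elements among its least strict upper bounds in the chains, so they are found in time $O(\kappa^2)$. ∎

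Thus a bounded number of constraints yields a lattice of linear size and bounded width, with constant-time operations. We next show that eight constraints suffice to express an exhaustive search.

## 4. The Hardness of the Meet

Circuits have binary AND and OR gates and NOT gates. The *size* of a circuit counts its gates and inputs. We use the following classical routing theorem.

**Proposition 4.1** (Beneš [3]; see also Waksman [17]). Let $q=2^\lambda$ with $\lambda\ge1$. Every permutation of $\{0,\dots,q-1\}$ factors as $\pi_{2\lambda-1}\circ\dots\circ\pi_1$, where each $\pi_i$ is a permutation with
$$\pi_i(x)-x\in\{-\delta_i,0,\delta_i\}\ \text{ for all }x,\qquad \delta_i=2^{|\lambda-i|}.$$
The factors can be found in time $O(q\log q)$.

The idea of the reduction is to draw the circuit on an array, and to let this array slide rigidly inside one twice as long. The displacement is the guessed input. Between two consecutive rows the wires have only three slopes, so the same three relations describe the wiring at every displacement.

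We allow some further inputs $v$, which will be supplied through $f$ and $g$. They are needed only for the result on preprocessing.

**Theorem 4.2.** Let $C(u,v)$ be a circuit of size $s$, where $u$ has $t$ bits, $1\le t\le\log_2s$, and $v$ has $r\ge0$ bits. There is a lattice $L_C$, with $n=O((r+1)s\log s)$ elements and width $O(r+1)$, with the following properties.

1. Its Hasse diagram, and a structure evaluating its operations in time $O(r+1)$, can be built in time $O((r+1)^3s\log s)$.
2. For each $v\in\{0,1\}^r$ one can compute in time $O(n)$ maps $e_v,f_v,g_v\in\mathcal E(L_C)$ such that
$$f_v\sqcap_{\mathcal E}g_v\ne e_v\iff C(u,v)=1\text{ for some }u .$$

*Proof.* Fix $v$. We construct a chain system that has a solution iff $C(\cdot,v)$ is satisfiable.

**The circuit as a list of triples.** By De Morgan's laws, replace $C$ by a circuit with $O(s)$ nodes, each of which is an AND gate, an OR gate or one of the $2t+2r$ literals. To a gate $\gamma=\gamma'\vee\gamma''$ assign the triple $(\gamma,\gamma',\gamma'')$. To a gate $\gamma=\gamma'\wedge\gamma''$ assign the triples $(\gamma,\gamma',\gamma')$ and $(\gamma,\gamma'',\gamma'')$. Put
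$$\Gamma_\vee=\{(b_1,b_2,b_3)\in\{0,1\}^3\mid b_1\le\max(b_2,b_3)\}.$$
Call a labelling of the nodes by bits *sound* for $(u,v)$ if it sends every triple into $\Gamma_\vee$ and every false literal to $0$. The evaluation of the circuit is sound. By induction on the gates, every sound labelling lies below that evaluation. Hence $C(u,v)=1$ iff some sound labelling gives the output node the bit $1$.

**The array.** Write the triples one after another. Append all the literals and the output node. Pad this word with copies of the output node to a length $q=2^\lambda$, where $s\le q=O(s)$. The result is row $0$.

Take a permutation that sorts the word, so that the occurrences of each node become consecutive. Factor it by Proposition 4.1 and put $\rho=2\lambda-1$. For $1\le i\le\rho$, obtain row $i$ from row $i-1$ by moving the entry in column $x$ to column $\pi_i(x)$. Row $\rho$ is then sorted.

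Define the lexicographically ordered chains
$$X=\{0,\dots,\rho\}\times\{0,\dots,q-1\},\qquad J=\{0,\dots,\rho\}\times\{0,\dots,2q-1\},\qquad Y=J\times\{0,1\}.$$
Each position in $X$ holds a node of the circuit.

**The relations.** Call $F\subseteq J^d$ *strict* if, of any two distinct tuples in $F$, one is strictly smaller than the other in every coordinate. For $\Gamma\subseteq\{0,1\}^d$ let
$$F*\Gamma=\{((j_1,b_1),\dots,(j_d,b_d))\mid \bar j\in F,\ \bar b\in\Gamma\}.$$
If $F$ is strict, then $F*\Gamma$ is an ordinal sum of copies of $\Gamma$. It is therefore closed under maximum whenever $\Gamma$ is, and it splits into one chain for each $\bar b\in\Gamma$.

The following sets are strict. Each consists of all tuples of the displayed form with entries in $J$.
$$
\begin{aligned}
F_{\rm pair}&=\{((i,x),(i,x+1))\},\\
F_{\rm triple}&=\{((i,x),(i,x+1),(i,x+2))\},\\
F_\theta&=\{((i-1,x),(i,x+\theta\delta_i))\},\qquad\theta\in\{-1,0,1\}.
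\end{aligned}
$$
The relations $\Gamma_\vee$, $\Gamma_==\{(0,0),(1,1)\}$ and $\{0,1\}^2$ are closed under maximum.

For an integer $\sigma$, let $\langle\sigma\rangle\in\{0,1\}^t$ be the binary expansion of $\sigma\bmod2^t$. Let $\mu_0,\dots,\mu_{2t-1}$ be the literals of $u$. There are $2\lambda\ge2t$ rows, so for each $i<2t$ we may choose a position $(i,x_i)$ that holds $\mu_i$.

**The constraints** $(S,R)$ are as follows.

- **(C1)** $S=F_{\rm pair}\cap X^2$, and $R=F_{\rm pair}*\{0,1\}^2$.
- **(C2)** For each $\theta$: $S$ consists of the pairs $((i-1,x),(i,\pi_i(x)))$ with $\pi_i(x)=x+\theta\delta_i$, and $R=F_\theta*\Gamma_=$.
- **(C3)** $S$ consists of the pairs $((\rho,x),(\rho,x+1))$ whose positions hold the same node, and $R=F_{\rm pair}*\Gamma_=$.
- **(C4)** $S$ consists of the triples of positions in row $0$ where the triples of the circuit were written, and $R=F_{\rm triple}*\Gamma_\vee$.
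- **(C5)** $S$ consists of one position of row $0$ that holds the output, and $R=\{((0,y),1)\mid 0\le y<2q\}$.
- **(C6)** $S=\{(i,x_i)\mid i<2t\}$, and $R=\{((i,y),b)\in Y\mid i<2t,\ b\le\mu_i(\langle y-x_i\rangle)\}$.
- **(C7)** For each literal of $v$: $S$ consists of one position that holds it. If the literal is true then $R=Y$, and otherwise $R=J\times\{0\}$.

Each $S$ is unary or contained in a strict set, so it is a chain. Connectivity follows from (C1) and (C2). We thus have a chain system with $\kappa=8+2r$ and $|X|+|Y|=O(s\log s)$.

**Correctness.** Let $\varphi$ be a solution. By (C5) and (C1), there is an integer $\sigma$ such that
$$\varphi(i,x)=((i,x+\sigma),\,b(i,x))\tag{1}$$
for $i=0$ and all $x$, where the $b(0,x)$ are bits. Suppose (1) holds for row $i-1$. Then (C2) forces it for row $i$, with $b(i,\pi_i(x))=b(i-1,x)$. So (1) holds everywhere.

Every occurrence of a node carries its bit to row $\rho$, where (C3) makes the bits of all its occurrences agree. Hence $b$ is a labelling of the nodes. By (C4), (C6) and (C7) it is sound for $(\langle\sigma\rangle,v)$. By (C5) it labels the output with $1$. Therefore $C(\langle\sigma\rangle,v)=1$.

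Conversely, suppose that $C(\langle\sigma\rangle,v)=1$ with $0\le\sigma<2^t\le q$. Define $\varphi$ by (1), taking for $b(i,x)$ the value of the node held at $(i,x)$. This map has values in $Y$, is monotone, and satisfies (C1)–(C7).

**Independence of $v$.** The lattice $\Sigma A$ does not depend on $v$. Flipping a bit of $v$ exchanges the relations $R_c$ and $R_{c'}$ of two constraints in (C7). This changes $\Sigma B$ only by exchanging the names $\mathsf t_c,\mathsf u_{c,1},\mathsf v_{c,1}$ and $\mathsf t_{c'},\mathsf u_{c',1},\mathsf v_{c',1}$, which is an automorphism of $P$. So the lattice for any $v$ is isomorphic to the lattice $L_C$ for $v=0$, by a renaming computable in time $O(n)$. Transport $e,f,g$ along this renaming. The theorem now follows from Theorem 3.3 and Lemma 3.4. ∎

Let $w_0$ be an absolute bound on the width of the lattice of a chain system with eight constraints.

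**Corollary 4.3.** Let $0<\varepsilon\le1$. If meets in lattices of width at most $w_0$ can be checked in time $O(n^{2-\varepsilon})$, then (1) and (2) hold.

1. Suppose that a multitape Turing machine accepts a language in time $N\log^{O(1)}N$, using at most $\log_2N$ nondeterministic bits on inputs of length $N$. Then the language can be decided in time $N^{2-\varepsilon}\log^{O(1)}N$.
2. Satisfiability of circuits with $\nu$ inputs and size $s\le2^\nu$ can be decided in time $(2^\nu s)^{1-\varepsilon/2}\nu^{O(1)}$.

If instead, for some constant $c\ge2$, meets in lattices of width $O(\log n)$ can be checked in time $O(n^{2-\varepsilon})$ after $O(n^c)$ preprocessing, then (3) holds.

3. Satisfiability of circuits with $\nu$ inputs and size $s$ can be decided in time $2^{(1-\varepsilon/(2c))\nu}s^{O(1)}$.

*Proof.* (1) A multitape computation of length $T$ is simulated by a circuit of size $O(T\log T)$, constructible in time $T\log^{O(1)}T$ [11]. Fix the input word, so that only the guessed bits remain as inputs. Pad the circuit to size at least $N$ and apply Theorem 4.2 with $r=0$.

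(2) Let $t=\lfloor\frac12\log_2(2^\nu s)\rfloor\le\nu$. Split the inputs as $(u,u')$, where $u$ has $t$ bits. The circuit $\bigvee_{u'}C(u,u')$ has size $O(2^{\nu-t}s)=O(\sqrt{2^\nu s})$. Pad it to size at least $2^t$ and apply Theorem 4.2 with $r=0$.

(3) Let $t=\lfloor\nu/(2c)\rfloor$, which we may assume is positive. Split the inputs as $(u,u',v)$, of lengths $t$, $t$ and $\nu-2t$. Apply Theorem 4.2 to $\bigvee_{u'}C(u,u',v)$, padded as before. The lattice has $2^t\le n\le2^ts^{O(1)}$ elements and width $O(\nu)=O(\log n)$.

Building its full operation tables and preprocessing it take time $2^{\nu/2}s^{O(1)}$. We then check one meet for each $v$. These checks take total time $2^{\nu-2t}\,2^{(2-\varepsilon)t}s^{O(1)}=2^{\nu-\varepsilon t}s^{O(1)}$. ∎

The same construction limits parallel algorithms.

**Corollary 4.4.** Checking a meet in a lattice of width at most $w_0$, given by its operation tables, is P-complete under logarithmic-space reductions.

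*Proof.* The problem is in P by [15]. For hardness we reduce from circuit evaluation [8], whose complement is also P-complete. Replace the constants of the circuit by $u\wedge\neg u$ and $u\vee\neg u$, and use the construction above with $t=1$ and $r=0$.

The correctness proof works for any factorization of the sorting permutation with $\pi_i(x)-x\in\{-\delta_i,0,\delta_i\}$, provided there are at least $2t$ rows. We use the identity followed by the adjacent transpositions of insertion sort, with every $\delta_i=1$. Insertion sort moves each entry to the left past the earlier entries that are larger than it. So these transpositions, and the sorted row, can be listed by counting in logarithmic space. The order of $L$ is then decidable in logarithmic space, and each table entry is found by searching through $L$. ∎

These results apply to every algorithm, and their force as lower bounds rests on the hardness of circuits. For the algorithms of [14] no assumption is needed, as we show next.

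## 5. The Worst Case of Successive Approximation

The algorithms of [14, 15] for arbitrary lattices start from the monotone map $h=f\sqcap_{\mathcal F}g$. They lower it by steps of two kinds:

- an *upward step* sets $h(a\sqcup b)\leftarrow h(a\sqcup b)\sqcap(h(a)\sqcup h(b))$;
- a *downward step* sets $h(a)\leftarrow h(a)\sqcap h(b)$, for some $a\sqsubseteq b$.

A *round* is any sequence of upward steps followed by any sequence of downward steps.

An iteration of GMeetMonoLazy performs the upward step for all $n^2$ pairs and then restores monotonicity by downward steps. An iteration of GMeetMono finds a *conflict*, that is, a pair with $h(a\sqcup b)\sqsupset h(a)\sqcup h(b)$. It then meets $h(x)$ with $h(a)\sqcup h(b)$ for every $x\sqsubseteq a\sqcup b$. In both cases an iteration is one round.

**Lemma 5.1.** For every $N\ge2$ there are a lattice $L$ of bounded width with $\Theta(N)$ elements, and $f,g\in\mathcal E(L)$, such that at least $N^2$ rounds are needed to reach $f\sqcap_{\mathcal E}g$.

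*Proof.* Let $X=\{1,\dots,N\}$ and $Y=\{1,\dots,2N\}$. Consider the chain system with these four constraints:

- $\varphi(x+1)=\varphi(x)+1$ for all odd $x<N$;
- $\varphi(x+1)=\varphi(x)+1$ for all even $x<N$;
- $\varphi(1)-1$ is even;
- $\varphi(N)-N$ is odd.

It has no solution. By Theorem 3.3, $f\sqcap_{\mathcal E}g=e$ in its lattice.

A translation $x\mapsto x+\sigma$ violates exactly one of the last two constraints. For $\sigma\ge1$, pass from it to $x\mapsto x+\sigma-1$ by lowering one value at a time, in order, starting at the violated end. Doing this for $\sigma=N,\dots,1$ gives monotone maps
$$\varphi_0\ge\varphi_1\ge\dots\ge\varphi_{N^2}.$$
Each of them violates exactly one constraint. The violation moves from one end through the pairs $(x,x+1)$ to the other end, so consecutive maps violate different constraints. Thus for each $j<N^2$ and each constraint $c$ we can choose $\psi_{j,c}\in\{\varphi_j,\varphi_{j+1}\}$ that satisfies $c$.

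Let $H_j$ be induced by the family that applies $\psi_{j,c}$ on $S_c$ and $\varphi_j$ on every copy of $X$. Define $G_j$ in the same way, but with $\varphi_{j+1}$ on the copies of $X$. By Lemma 3.2, $H_j$ is monotone and $G_j$ is subadditive. Moreover, $H_j\sqsupseteq G_j\sqsupseteq H_{j+1}$ whenever $j+1<N^2$.

Initially $h\sqsupseteq H_0$. Suppose that $h\sqsupseteq H_j$ before a round, where $j+1<N^2$. Upward steps preserve $h\sqsupseteq G_j$, because $G_j$ is subadditive. Downward steps then preserve $h\sqsupseteq H_{j+1}$, because $H_{j+1}$ is monotone. So after $j<N^2$ rounds we have $h\sqsupseteq H_j$, and hence $h\ne e$. ∎

**Theorem 5.2.** The following worst-case bounds hold over lattices with at most $n$ elements. They are attained at bounded width.

1. GMeetMonoLazy performs $\Theta(n^4)$ lattice operations, in whatever order it visits the pairs.
2. GMeetMono performs $\Theta(n^2)$ iterations and $\Theta(n^3)$ lattice operations outside its search for conflicts, whichever conflicts it chooses.
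3. If that search scans the pairs lexicographically along a linear extension of $L$, restarting at each iteration, then GMeetMono performs $\Theta(n^4)$ lattice operations.

*Proof.* Every iteration, except possibly the last, lowers some value of $h$. So there are $O(n^2)$ iterations, which gives the upper bounds. Lemma 5.1 gives $\Omega(n^2)$ iterations, and (1) follows.

In the lattice of that lemma, $h$ is $\bot$ on $\Sigma B$, so both members of a conflict lie in $\Sigma A$. Each update therefore runs over all of $\Sigma B$, which has $\Omega(n)$ elements. This proves (2). Each search in (3) passes over all $\Omega(n^2)$ pairs from $\Sigma B$ before it finds a conflict. ∎

The nearly quadratic behaviour seen on random inputs in [14] thus does not extend to the worst case. We now turn to algorithms that avoid scanning pairs.

## 6. Computing the Meet from an Approximation

Fix $f,g\in\mathcal E(L)$. Let $h^*=f\sqcap_{\mathcal E}g$ and let $k^*$ be its adjoint. We shall approximate $h^*$ from above and $k^*$ from below.

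**Definition 6.1.** Let $1\le\Delta\le n$. A *$\Delta$-approximation* is a pair $(h,k)$ of monotone self-maps of $L$ such that
$$h^*\sqsubseteq h\sqsubseteq f\sqcap_{\mathcal F}g,\qquad k\sqsubseteq k^*,$$
and all intervals $[h^*(x),h(x)]$ and $[k(y),k^*(y)]$ have height at most $\Delta$.

### 6.1. Arbitrary Lattices

**Algorithm AdjointMeet$(h,k)$.**

1. Mark every entry of the arrays $h$ and $k$.
2. While some entry is marked, unmark it and process it as follows, marking every entry that changes.
   - If it is $k(y)$, set $h(z)\leftarrow h(z)\sqcap y$ for all $z\sqsubseteq k(y)$.
   - If it is $h(x)$, set $k(z)\leftarrow k(z)\sqcup x$ for all $z\sqsupseteq h(x)$.
3. Return $h$.

**Theorem 6.2.** Given a $\Delta$-approximation, AdjointMeet returns $h^*$. It can be run in time $O(m\Delta)$. After $O(n^2)$ preprocessing, it can be run in time $O(n^{3/2}\Delta^{1/2})$.

*Proof.* **Correctness.** If $z\sqsubseteq k(y)\sqsubseteq k^*(y)$, then $h^*(z)\sqsubseteq y$. So processing $k(y)$ preserves $h\sqsupseteq h^*$. It also preserves monotonicity, since it meets $h$ with the monotone map that is $y$ below $k(y)$ and $\top$ elsewhere. The other case is dual. Hence each entry changes at most $\Delta$ times, and the loop runs $O(n\Delta)$ times.

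The inequality $h(k(y))\sqsubseteq y$ holds once $k(y)$ has been processed for the last time, and it persists because $h$ only decreases. Dually, $x\sqsubseteq k(h(x))$ holds at the end. By P.3 the final $h$ is a join-endomorphism. It lies between $h^*$ and $f\sqcap_{\mathcal F}g$, so it equals $h^*$.

**The first bound.** By duality it suffices to count the work of processing entries $k(y)$. Since $h$ is monotone, the elements $z\sqsubseteq k(y)$ with $h(z)\not\sqsubseteq y$ form an up-set of $[\bot,k(y)]$. We reach all of them by searching downwards from $k(y)$ along covering pairs, stopping wherever $h(z)\sqsubseteq y$ already holds. A pair $z\prec z'$ is inspected only when $h(z')$ changes. The total time is $O(m\Delta)$.

**Preprocessing.** Fix an order on the upper covers of each element. For each $x$, build a spanning tree $T_x$ of $[\bot,x]$ with root $x$. The parent of $z\sqsubset x$ is the first upper cover of $z$ that lies below $x$, and we find it by scanning. If the scan rejects a cover $a$ of $z$, then $a\sqcap x=z$. So, for fixed $x$, each element $a$ is rejected at most once. Thus $T_x$ and its lists of children are built in time $O(n)$. We build the dual trees as well.

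**The second bound.** Run the search from $k(y)$ in the tree $T_{k(y)}$. It still reaches the whole up-set, because that set is closed under taking parents.

Put $D=\lceil\sqrt{n/\Delta}\,\rceil$. For fixed $y$, let $x_1\sqsubset x_2\sqsubset\cdots$ be the successive values of $k(y)$ that are processed. Suppose that a tree edge $z\prec z'$ is inspected in the search from $x_i$. There are three cases.

(a) *The element $z'$ is among the first $D$ upper covers of $z$.* There are at most $nD$ such pairs. Each is inspected at most $\Delta$ times in the whole run.

(b) *We have $i>1$ and $z\sqsubseteq x_{i-1}$.* Since $h(z')$ has just changed, $z'\not\sqsubseteq x_{i-1}$. Hence $z=z'\sqcap x_{i-1}$. This accounts for at most one inspection per change, and so for at most $n\Delta$ in all.

(c) *Neither (a) nor (b) holds.* Each of the first $D$ upper covers $a$ of $z$ was rejected when $T_{x_i}$ was built, so $a\sqcap x_i=z\prec a$. For $j<i$ we have $z\not\sqsubseteq x_j$, and hence $a\sqcap x_j\sqsubset z$. Thus $i$ is the first index for which $a$ covers $a\sqcap x_i$. The pair $(y,a)$ therefore determines $i$, $z$ and the inspection. Each inspection uses $D$ such pairs, so there are at most $n^2/D$ inspections of this kind.

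The total time is $O(nD\Delta+n^2/D)=O(n^{3/2}\Delta^{1/2})$. ∎

The map $f\sqcap_{\mathcal F}g$ and the constant map $\bot$ always form an $\ell$-approximation. This gives the following.

**Corollary 6.3.** In a lattice of height $\ell$, a meet can be computed in time $O(m\ell)$, or in time $O(n^{3/2}\ell^{1/2})$ after $O(n^2)$ preprocessing.

Since $\ell<n$, the exponent $2$ in Corollary 4.3 is matched by an algorithm.

### 6.2. Modular Lattices

Let $L$ be modular and put $\tau=\min\{w,\sqrt{2n}\}$. For $0\le j\le\ell$ define
$$U_j=\bigsqcup\{y\mid\operatorname{rk}y\le j\},\qquad V_j=\mathop{\Large\sqcap}\{y\mid\operatorname{rk}y\ge j\}.$$
Both sequences are increasing in the weak sense, and $V_0=\bot$. The next lemma shows that they stay close to each other.

**Lemma 6.4.** For every $j$, $\operatorname{rk}U_j\le j+\tau$ and $\operatorname{rk}V_j\ge j-\tau$.

*Proof.* By duality it suffices to treat $U_j$. Let $W_j$ be the number of elements of rank $j$. We claim that
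$$W_j\ge\operatorname{rk}U_j-j+1.\tag{2}$$
This is clear for $j=0$. For $j\ge1$, start with any element $c$ of rank $j$, and raise it to $U_j$ as follows.

While $c\ne U_j$, choose a minimal $y$ with $\operatorname{rk}y\le j$ and $y\not\sqsubseteq c$. Take $y'\prec y$. By minimality, $y'\sqsubseteq c$. Choose $b$ of rank $j-1$ with $y'\sqsubseteq b\sqsubseteq c$. Then $y\sqcap b=y\sqcap c=y'$, and P.4 gives
$$\operatorname{rk}(y\sqcup b)=j,\qquad\operatorname{rk}(y\sqcup c)=\operatorname{rk}c+1 .$$
Replace $c$ by $y\sqcup c\sqsubseteq U_j$. This raises the rank of $c$ by one and brings below it a new element $y\sqcup b$ of rank $j$. The claim follows.

Let $d=\operatorname{rk}U_j-j$. By (2), $d<w$. For $0\le i\le d$ we have $U_{j+i}\sqsupseteq U_j$, so (2) also gives $W_{j+i}\ge d-i+1$. Summing over $i$ yields $n\ge(d+1)(d+2)/2$, and hence $d<\sqrt{2n}$. ∎

**Lemma 6.5.** In a modular lattice, a $\min\{2\tau,\ell\}$-approximation can be computed in time $O(m)$.

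*Proof.* Let $h_0=f\sqcap_{\mathcal F}g$. Define
$$p_j=\bigsqcup\{x\mid\operatorname{rk}h_0(x)\le j\},\qquad\chi(x)=\min\{j\mid x\sqsubseteq p_j\}.$$
The $p_j$ form a chain ending in $p_\ell=\top$. So $\chi$ is well defined, $\chi(\bot)=0$, and $\chi(x\sqcup x')=\max\{\chi(x),\chi(x')\}$. We claim that
$$V_{\chi(x)}\sqsubseteq h^*(x)\sqsubseteq U_{\chi(x)}.\tag{3}$$

The map $x\mapsto V_{\chi(x)}$ is a join-endomorphism. It lies below $h_0$, because $\chi(x)\le\operatorname{rk}h_0(x)$. This gives the first inequality. For the second, put $j=\chi(x)$. Then
$$h^*(x)\sqsubseteq h^*(p_j)=\bigsqcup\{h^*(x')\mid\operatorname{rk}h_0(x')\le j\}\sqsubseteq U_j .$$

Set $h(x)=h_0(x)\sqcap U_{\chi(x)}$. This map is monotone. By (3) and Lemma 6.4, $h(x)$ lies above $h^*(x)$ by at most $2\tau$ ranks. The ranks, the $U_j$ and the $p_j$ are computed in time $O(m)$. So is $\chi$: for $j=0,1,\dots,\ell$, search downwards from $p_j$ through the elements not yet labelled, and label them $j$.

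By P.2, $k^*$ is the meet of $f^\sharp$ and $g^\sharp$ in $\mathcal E(L^{op})$. These adjoints are computed from the bottom up in time $O(m)$, using
$$f^\sharp(y)=\bigsqcup\{x\mid f(x)=y\}\ \sqcup\ \bigsqcup_{y'\prec y}f^\sharp(y').$$
The construction above, applied to $f^\sharp$ and $g^\sharp$ in the modular lattice $L^{op}$, gives $k$. ∎

**Theorem 6.6.** In a modular lattice, $f\sqcap_{\mathcal E}g$ can be computed in time $O(m\min\{w,\sqrt n\})$, which is $O(n)$ at bounded width. After $O(n^2)$ preprocessing, it can be computed in time $O(n^{7/4})$.

*Proof.* Apply Theorem 6.2 to the approximation of Lemma 6.5, and bound $m$ by P.5. ∎

## 7. Concluding Remarks and Related Work

Unless exhaustive search for general circuits can be improved exponentially, the exponent of the meet problem for arbitrary lattices is exactly $2$, with or without polynomial preprocessing. Under the same assumption, modular lattices are strictly easier in two settings. At bounded width they admit linear time, and after preprocessing they admit time $O(n^{7/4})$ at any width. We do not know whether $7/4$ is optimal, or whether time nearly linear in $m$ is possible for all modular lattices.

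The problem was introduced in [15], which gave the $O(n^3)$ bound. The linear algorithm for distributive lattices, the two algorithms analysed in Section 5, and their $O(n^4)$ upper bound are from [14]. A variant of the cubic algorithm with better average performance on modular lattices appears in [10]. Those papers count lattice operations. Our upper bounds and Theorem 5.2 hold for that measure too, whereas Section 4 concerns total running time. The greatest join-preserving map below a given map was studied earlier, under the name *residuated approximation*, by Andréka, Greechie and Strecker [2].

Quasi-linear computation with logarithmically many guessed bits was studied by Buss and Goldsmith [4]. Splitting the inputs of a satisfiability problem to obtain a polynomial lower bound goes back to Williams [18]. Abboud, Hansen, Vassilevska Williams and Williams [1] argued for basing such bounds on models more expressive than CNF formulas, and they reduced branching programs to edit distance. Our reduction starts from unrestricted circuits, whose size may be nearly that of the resulting lattice.

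Several of our tools are classical. The lattices $\Sigma A$ and $\Sigma B$ are Płonka sums of semilattices [12]. Constraints closed under maximum are due to Jeavons and Cooper [6]. Routing networks are a standard way of giving a circuit regular wiring, as in [13]. The lower approximation in (3) factors through a chain, so it is a tight map in the sense of Raney [16]. Representing an element $a$ inside $[\bot,x]$ by $a\sqcap x$, as in the proof of Theorem 6.2, is also central to the lattice data structures of Munro, Sandlund and Sinnamon [9].
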